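# Split-and-Agree: Rigidity of Node-Specific Factor Models for Matrix-Variate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the nodes of a split-and-conquer factor analysis can disagree. A $p\times q$ matrix-variate time series is partitioned once by columns and once by rows. Each column block has its own $p\times k$ row loading matrix, and each row block has its own $q\times r$ column loading matrix. Under a balance condition, we show that the whole panel has at most $kr$ factors. If it has exactly $kr$, it is a matrix factor model multiplied by one scalar on each intersection of a row block and a column block. This conclusion is stable under small local misfit, and it fails with $kr-1$ factors for all $k,r\ge2$. We then give every series its own unknown scale, as standardization does. In this model $\alpha$-PCA and its distributed version can be inconsistent. A new spectral estimator recovers the row loadings, up to their indeterminacy, with squared error of order $1/(qT)+1/(pq)^2+\eta^2/T^2$, where $\eta$ measures the serial dependence of the noise. This rate is minimax optimal for every sample size $T\ge kr$. Unit-root factors are also covered.

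## 1 Introduction

Factor models describe a large panel of time series through a few common series. Chamberlain and Rothschild (1983) allowed weak dependence in the remaining noise, and Bai (2003) developed inference for principal component analysis (PCA) in that setting. For panels indexed by rows and columns, such as countries and price items, Wang, Liu and Chen (2019) introduced the matrix factor model $Y_t=RF_tC^\top+E_t$. Its loadings can be estimated by the $\alpha$-PCA of Chen and Fan (2023), or at a faster rate by the projection method of Yu et al. (2022).

Large panels are often stored on several machines. Fan et al. (2019) analyzed the averaging of local eigenprojectors, and Gao and Tsay (2023) built a hierarchical factor model for distributed series. Jiang, Li and Gao (2026) proposed a procedure for matrix data, called dPCA, which partitions the panel twice. Nodes holding blocks of columns estimate $R$, nodes holding blocks of rows estimate $C$, and a server averages each set of estimates.

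That procedure is motivated by heterogeneous data, yet its theory gives every column node the same $R$ and every row node the same $C$. No node can check this assumption. A node can see only that its own block has few factors. We therefore ask: *if every node's factor model is correct, each with its own loadings, how different can those loadings be?* With a single partition they can be arbitrary. With two, every series belongs to two local models, and these must be compatible.

This paper shows that, when the panel has $kr$ balanced factors, compatibility leaves only the units of measurement free. The common component must be $D\circ(RF_tC^\top)$, where $D$ is a matrix of scales and $\circ$ is the entrywise product. The same form arises when each series of an ordinary matrix factor model is divided by its standard deviation. We also determine how well $R$ and $C$ can be estimated when $D$ is unknown.

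In related statistical work, He et al. (2023) and Cen and Lam (2025) test the matrix factor structure, while Liu, Lam and Cen (2026) model heterogeneity through additional group-level components. We know of no earlier treatment of entrywise scales in this model.

The geometric part of our answer has several antecedents. When the loadings in every row and column are in general position, the exact rigidity statement is essentially the classical description of a Segre variety by its two rulings (Harris, 1992). Our normalization of the loadings is due to Tyler (1987) and Forster (2002), and Dvir et al. (2016) used related scalings to prove rank and rigidity bounds. After this normalization, the bound of $kr$ factors also follows from strong subadditivity of quantum entropy (Lieb and Ruskai, 1973), whose equality case was found by Hayden et al. (2004). We use an elementary inequality instead, because it leads to a stability bound of optimal order. That bound resembles robust testing of product codes (Ben-Sasson and Sudan, 2006), where the row and column spaces are fixed in advance. Here they are unknown and vary across nodes.

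We make three contributions. First, we prove the rigidity theorem and show that it fails with one factor fewer. Second, we show that the squared distance to a scaled matrix factor model is equivalent to the local residual variance, with constants free of $p$, $q$ and $T$. Third, we find the minimax rate for the loadings in the scaled model. With white noise, it is no slower than the rate of Yu et al. (2022) for the unscaled model, despite $pq$ extra parameters.

Section 2 gives the models and the estimator, and Section 3 states the theory. Section 4 treats unit roots, Section 5 gives exact examples, and Section 6 concludes. Proofs are in Appendix A.

We write $[n]=\{1,\dots,n\}$. The symbols $\operatorname{ave}_a$, $\operatorname{ave}_b$ and $\operatorname{ave}$ denote averages over $a\in[p]$, over $b\in[q]$, and over all free indices. The Euclidean and Frobenius norms are both written $\|\cdot\|$, and $\|\cdot\|_2$ is the operator norm. For a matrix $M$, $\operatorname{col}M$ is its column space, $M^+$ its pseudoinverse and $\lambda_i(M)$ its $i$-th largest eigenvalue. We put $[M,N]=MN-NM$. The integers $k,r\ge2$ are fixed and known. Constants $K,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$, $r$ and the constants $\gamma$, $\kappa$ introduced below.

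## 2 Model and Methodology

### 2.1 Model Setting

Let $Y_t=S_t+E_t\in\mathbb R^{p\times q}$ for $t\in[T]$, where $S_t$ is the common component. The *number of factors of the panel* is $d=\dim\operatorname{span}\{S_1,\dots,S_T\}$. Thus
$$S_{t,ab}=\ell_{ab}^\top f_t,\tag{2.1}$$
where both the loadings $\ell_{ab}$ and the factors $f_t$ span $\mathbb R^d$.

Partition the columns into blocks $\mathcal I_1,\dots,\mathcal I_{s_1}$ and the rows into blocks $\mathcal J_1,\dots,\mathcal J_{s_2}$. Blocks of size one are allowed. The *node-specific model* is
$$S_t[\,\cdot\,,\mathcal I_i]=R^{(i)}G_{it},\qquad S_t[\mathcal J_j,\,\cdot\,]=G'_{jt}\,(C^{(j)})^\top,\tag{2.2}$$
with $R^{(i)}\in\mathbb R^{p\times k}$, $C^{(j)}\in\mathbb R^{q\times r}$ and unrestricted $G_{it},G'_{jt}$. The sub-models of Jiang, Li and Gao (2026) have $R^{(i)}=R$ and $C^{(j)}=C$. Under (2.2), the vectors $\ell_{ab}$ in any one column span at most $k$ dimensions, and those in any one row span at most $r$.

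### 2.2 The Scaled Matrix Factor Model

The *scaled model* is
$$S_t=D\circ(RF_tC^\top),\qquad\text{that is,}\qquad S_{t,ab}=D_{ab}\,x_a^\top F_tz_b,\tag{2.3}$$
where $F_t\in\mathbb R^{k\times r}$, and $x_a^\top$ and $z_b^\top$ are the rows of $R$ and $C$. For estimation, $D$ is an unknown real matrix with no block structure. Negative entries represent reversed signs, and zeros represent series without a common component.

Row lengths can be absorbed into $D$, so we take $\|x_a\|=\|z_b\|=1$. As usual, $R$ can also be multiplied on the right by an invertible matrix. The appropriate loss is therefore
$$L(\widehat R,R)=\inf_{\Lambda,H}\frac1p\|R-\Lambda\widehat RH^\top\|^2=\inf_H\operatorname{ave}_a\sin^2\angle(H\hat x_a,x_a),$$
where $\Lambda$ is diagonal, $H$ is invertible, and the sine is $1$ if $\hat x_a=0$. In other words, the target is the projective shape of the rows of $R$ (Kent and Mardia, 2012).

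### 2.3 Estimation Procedure

Scales change a node's loading space, but nonzero scales do not change its *factor* space. We therefore estimate $R$ from the factor spaces of the rows. This reverses the roles that the two partitions have in dPCA.

Let $\mathcal Y_a\in\mathbb R^{T\times q}$ have entries $Y_{t,ab}$, and define $\mathcal E_a$ likewise. Define $\mathcal F\in\mathbb R^{T\times kr}$ by $\mathcal F(x\otimes z)=(x^\top F_tz)_{t\in[T]}$. Then
$$\mathcal Y_a=\mathcal F(x_a\otimes I_r)C_a^\top+\mathcal E_a,\qquad C_a=\operatorname{diag}(D_{a1},\dots,D_{aq})\,C.\tag{2.4}$$

**Algorithm 1.** All eigenvectors are taken orthonormal.

1. The server adds the contributions of the row nodes to $\sum_a\mathcal Y_a\mathcal Y_a^\top$. It returns the matrix $\widehat W$ of the top $kr$ eigenvectors.
2. For each of its rows $a$, a node sends the projector $\widehat P_a$ onto the top $r$ eigenvectors of $\widehat W^\top\mathcal Y_a\mathcal Y_a^\top\widehat W$.
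3. The server draws $a_0$ uniformly from $[p]$ and takes a unit vector $v\in\operatorname{col}\widehat P_{a_0}$. It computes the bottom $r(r-1)$ eigenvectors $X_i\in\mathbb R^{kr\times kr}$ of the quadratic form
$$\mathcal Q(X)=\|Xv\|^2+\operatorname{ave}_a\|(I-\widehat P_a)X\widehat P_a\|^2 .$$
4. Let $\widehat U$ contain the bottom $k$ eigenvectors of $\sum_iX_i^\top X_i$. The $a$-th row $\hat x_a$ of $\widehat R$ is the top eigenvector of $\widehat U^\top\widehat P_a\widehat U$.

Without noise, and in suitable coordinates, $\widehat P_a$ has range $x_a\otimes\mathbb R^r$ and $v=x_{a_0}\otimes z$. Steps 3 and 4 find the space $\mathbb R^k\otimes z$ and intersect it with each of these ranges. Step 3 adapts the commutant method of Maehara and Murota (2011). Applying the algorithm to $Y_t^\top$ estimates $C$, so we state results only for $R$.

## 3 Theoretical Properties

We begin with the structure of the node-specific model. Call a finite family of nonzero vectors in $\mathbb R^n$ *balanced* if every subspace of dimension $j\in\{1,\dots,n-1\}$ contains a fraction less than $j/n$ of them.

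**Assumption 1.** The family $\{\ell_{ab}\}$ is balanced in $\mathbb R^d$.

This is a form of pervasiveness that depends neither on the units of the series nor on the basis of the factors. It holds for more than $d$ vectors in general position, and it also permits repeated and collinear loadings.

**Theorem 1.** *Under (2.2) and Assumption 1, $d\le kr$. If $d=kr$, then (2.3) holds with a matrix $D$ that is a nonzero constant on each $\mathcal J_j\times\mathcal I_i$, where the rows of $R$ and $C$ are not normalized.*

*Conversely, every panel of this form satisfies (2.2). It satisfies Assumption 1 with $d=kr$ if the $F_t$ span $\mathbb R^{k\times r}$ and the families $\{x_a\}$ and $\{z_b\}$ are balanced.*

**Theorem 2.** *Let $p,q\ge kr(k+r+2)$ and $T\ge kr-1$. There is a panel with $d=kr-1$ that satisfies Assumption 1 and (2.2), with blocks of size one, in which no invertible diagonal matrix maps the loading space of one column node to that of another. This panel has no representation (2.3).*

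**Remark 1.** (i) When $d=kr$, all disagreement among the nodes is described by $s_1s_2$ numbers, whatever $p$ and $q$ are. If $s_1=1$ or $s_2=1$, then $D$ can be absorbed into $R$ or $C$, and the ordinary model holds.

(ii) Repeating rows and columns extends Theorem 2 to larger blocks.

We next let the local models hold only approximately. For unit vectors $u_{ab}\in\mathbb R^d$, define the *local misfit* $\varepsilon$ by
$$\varepsilon^2=\operatorname{ave}_a\sum_{i>r}\lambda_i\big(\operatorname{ave}_bu_{ab}u_{ab}^\top\big)+\operatorname{ave}_b\sum_{i>k}\lambda_i\big(\operatorname{ave}_au_{ab}u_{ab}^\top\big).$$
This is the share of variance left by $r$ components in a typical row, plus the share left by $k$ components in a typical column.

Define the *connectivity* of a family of unit vectors $w$ as
$$\min\big\{\operatorname{ave}\|(I-ww^\top)Xw\|^2:\ \operatorname{tr}X=0,\ \|X\|=1\big\},$$
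and likewise for a random unit vector. It is positive exactly when only scalar matrices have every $w$ as an eigenvector. Balanced families have this property, because the dimensions of the eigenspaces of a matrix add up to at most the ambient dimension.

**Theorem 3.** *Let $u_{ab}\in\mathbb R^d$ be unit vectors, and put $\Sigma=\operatorname{ave}u_{ab}u_{ab}^\top$.*

*(a) We have $\|\Sigma\|^2\ge(1-9\varepsilon^2)/(kr)$.*

*(b) Suppose that $d=kr$, $\Sigma=I/d$, and the connectivity of $\{u_{ab}\}$ is at least $\gamma>0$. Then*
$$\frac{\varepsilon^2}{2}\le\min\operatorname{ave}\sin^2\angle\big(u_{ab},\,O(x_a\otimes z_b)\big)\le K\varepsilon^2,$$
*where the minimum is over orthogonal $O$ and unit vectors $x_a\in\mathbb R^k$, $z_b\in\mathbb R^r$.*

**Remark 2.** (i) Part (a) needs no model. Let $u_{ab}\in\mathbb R^T$ be the observed series scaled to unit length. Since $\lambda_1(\Sigma)\ge\|\Sigma\|^2$, the first principal component explains a share of at least $(1-9\varepsilon^2)/(kr)$.

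(ii) In part (b), $\Sigma=I/d$ is a normalization that Assumption 1 makes possible (Fact 1 in Appendix A). The misfit is measured after it. The constant $K$ involves a compactness argument and is not explicit.

We now turn to estimation under (2.3). Fix a constant $\kappa\ge1$.

**Assumption 2.** The connectivity of $\{x_a\}$ is at least $1/\kappa$. For every $a$, the eigenvalues of $C_a^\top C_a/q$ lie in $[1/\kappa,\kappa]$.

**Assumption 3.** The factors are nonrandom, and the eigenvalues of $\mathcal F^\top\mathcal F/\tau$ lie in $[1/\kappa,\kappa]$, where $\tau\ge T\ge kr$.

**Assumption 4.** (a) The vector of all $pqT$ noise entries equals $\Gamma\xi$ with $\|\Gamma\|_2\le1$. The coordinates of $\xi$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$.

(b) For some $\eta\in[0,1]$ and some numbers $\sigma_a^2$, we have $\|q^{-1}\mathbb E\,\mathcal E_a\mathcal E_a^\top-\sigma_a^2I_T\|_2\le\eta$ for every $a$.

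Assumption 2 says that the factors are strong in every row and that the $x_a$ do not split between two complementary subspaces. Assumption 3 is a quantitative form of $d=kr$. Random factors independent of the noise are handled by conditioning, with $\tau=T$ in the stationary case.

Assumption 4(a) permits heteroskedasticity and weak dependence across rows, columns and time. Part (b) always holds with $\eta=1$. It holds with $\eta=0$ if each noise series is white, meaning serially uncorrelated with constant variance. Put
$$\varrho=\frac1{q\tau}+\frac{T^2}{p^2q^2\tau^2}+\frac{\eta^2}{\tau^2}.$$

**Theorem 4.** *Under (2.3) and Assumptions 2–4, Algorithm 1 satisfies $\mathbb E\,L(\widehat R,R)\le K\varrho$.*

**Theorem 5.** *There are $\kappa_0$ and $n_0$, depending only on $k$ and $r$, such that for $\kappa\ge\kappa_0$, $p,q\ge n_0$, $\tau\ge T\ge kr$ and $\eta\in[0,1]$,*
$$\inf_{\widehat R}\ \sup\ \mathbb E\,L(\widehat R,R)\ge c\varrho .$$
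*The infimum is over all estimators based on the full data, and the supremum is over all models (2.3) satisfying Assumptions 2–4. The first two terms of $\varrho$ remain lower bounds when all $D_{ab}=1$ and $\eta=0$.*

**Remark 3.** (i) Table 3.1 compares the rates for $\tau=T$. With white noise, the unknown scales cost nothing in rate. The estimator is then consistent as $q\to\infty$ with $T$ fixed, although no single $D_{ab}$ can be estimated consistently.

(ii) The term $\eta^2/T^2$ is an incidental-parameter effect in the sense of Neyman and Scott (1948). It matters only when $T\lesssim\eta^2q$. Our lower bound for it uses serial covariances adapted to the factor path, so it does not exclude an improvement when the noise is known to be stationary.

**Table 3.1.** Squared-error rates for the loadings.

| Estimator | Loading structure | Rate |
|---|---|---|
| dPCA (Jiang, Li and Gao, 2026) | unscaled | $\frac1{\underline mT}+\frac1{p^2}$ |
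| $\alpha$-PCA (rate from Yu et al., 2022) | unscaled | $\frac1{qT}+\frac1{p^2}$ |
| Projection (Yu et al., 2022) | unscaled | $\frac1{qT}+\frac1{p^2q^2}+\frac1{p^2T^2}$ |
| Vectorized PCA (Bai, 2003) | unrestricted $\ell_{ab}$ | $\frac1T+\frac1{p^2q^2}$ |
| Algorithm 1 | scaled | $\frac1{qT}+\frac1{p^2q^2}+\frac{\eta^2}{T^2}$ |

Here $\underline m$ is the smallest column block size. Each rate holds under its own assumptions and modulo the indeterminacy of its own model. The first three estimators also recover row lengths, which (2.3) does not identify. The earlier results assume finite moments where we assume sub-Gaussian tails.

## 4 Extension to Unit-Root Nonstationary Time Series

Algorithm 1 does not use $\tau$, so it applies to integrated factors without change.

**Assumption 5.** The factors are independent of the noise. As $T\to\infty$, the process $T^{-1/2}\operatorname{vec}(F_{\lceil Tu\rceil})$, $0<u\le1$, converges weakly to a Brownian motion with nonsingular covariance.

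This holds for the linear-process increments in Assumption 7 of Jiang, Li and Gao (2026).

**Theorem 6.** *Under (2.3) and Assumptions 2, 4 and 5, as $T\to\infty$ with $p$ and $q$ varying arbitrarily, Algorithm 1 satisfies*
$$L(\widehat R,R)=O_p\Big(\frac1{qT^2}+\frac{\eta^2}{T^4}\Big).$$

**Remark 4.** (i) For the unscaled model, Jiang, Li and Gao (2026) obtain $1/(\underline mT^2)+1/(p^2T^2)$. They report $1/(qT^2)+1/(pT^2)$ for the estimator of Li, Yan and Yao (2025). Theorem 6 involves neither $p$ nor the block sizes.

(ii) If $f_t$ in Theorem 2 is a random walk, each column has $k$ common trends and each row has $r$, yet (2.3) fails. One missing trend is enough to lose rigidity.

## 5 Examples

The following calculations are exact, and no simulation is involved.

**Example 1: averaging correct local models.** Let $k=r=s_1=s_2=2$, with equal blocks, no noise, $\alpha=0$ and $\mathcal F^\top\mathcal F=TI$. Let the $z_b$ be unit vectors spanning $\mathbb R^2$. The two row blocks $R_1,R_2$ of $R$ consist of equally many copies of the rows
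$$R_1:\ (2,0),(0,1),(1,1),(1,-1),\qquad R_2:\ (1,0),(0,2),(1,1),(1,-1).$$
Let $D$ equal $2$ on the two diagonal blocks and $1$ on the other two.

The matrices diagonalized by $\alpha$-PCA and by the dPCA server have their range in the sum of the two invariant planes $\{(y_1R_1e_l,\,y_2R_2e_l)\}$, $l=1,2$. For $l=1$, they act on $(y_1,y_2)$ as positive multiples of
$$\begin{pmatrix}10&4\\8&5\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}11&5\\10&7\end{pmatrix}.$$
The top eigenvector is $(1,\vartheta)$, with $\vartheta=(\sqrt{153}-5)/8$ and $\vartheta=(\sqrt{54}-2)/5$ respectively. By symmetry, it is $(\vartheta,1)$ for $l=2$, with the same eigenvalue.

Up to a common linear map, each estimator therefore has blocks $R_1\operatorname{diag}(1,\vartheta)$ and $R_2\operatorname{diag}(\vartheta,1)$. Each block has positive connectivity and $\vartheta\ne1$, so no single $H$ undoes both distortions. The loss is a positive constant, independent of $p$, $q$ and $T$. Algorithm 1 has loss zero.

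**Example 2: one factor short.** For $k=r=2$, the panel of Theorem 2 is
$$S_{t,ab}=f_{1t}(\mu_a^2-\nu_b^2)+f_{2t}(\mu_a^3-\nu_b^3)+f_{3t}\,\mu_a^2\nu_b^2(\mu_a-\nu_b),$$
where the $\mu_a$ and $\nu_b$ are distinct nonzero numbers. Every row and every column follows an exact two-factor model.

**Example 3: the need for balance.** Let $p=q$ and $S_t=f_{0t}\mathbf 1\mathbf 1^\top+\operatorname{diag}(f_{1t},\dots,f_{pt})$. Every row and column has two factors, but $d=p+1$. Hence Assumption 1 cannot be dropped from Theorem 1.

## 6 Concluding Remarks

Two crossing partitions strongly restrict heterogeneity. With $kr$ balanced factors, correct local models must agree up to scale, and nearly correct ones must nearly agree. The remaining scales can make existing estimators inconsistent, but they change the optimal rate only through the term $\eta^2/\tau^2$. We have not classified the panels with fewer than $kr$ factors. We have also not optimized communication: Algorithm 1 takes two rounds and pools a $T\times T$ matrix.

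## References

Auderset, C., Mazza, C. and Ruh, E. A. (2005). Angular Gaussian and Cauchy estimation. *J. Multivariate Anal.* 93, 180–197.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Ben-Sasson, E. and Sudan, M. (2006). Robust locally testable codes and products of codes. *Random Structures Algorithms* 28, 387–402.

Cen, Z. and Lam, C. (2025). On testing Kronecker product structure in tensor factor models. arXiv:2501.11208.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. *J. Amer. Statist. Assoc.* 118, 1038–1055.

Dvir, Z., Garg, A., Oliveira, R. and Solymosi, J. (2016). Rank bounds for design matrices with block entries and geometric applications. arXiv:1610.08923.

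Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47, 3009–3031.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 612–625.

Gao, Z. and Tsay, R. S. (2023). Divide-and-conquer: a distributed hierarchical factor approach to modeling large-scale time series data. *J. Amer. Statist. Assoc.* 118, 2698–2711.

Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Hayden, P., Jozsa, R., Petz, D. and Winter, A. (2004). Structure of states which satisfy strong subadditivity of quantum entropy with equality. *Comm. Math. Phys.* 246, 359–374.

He, Y., Kong, X., Trapani, L. and Yu, L. (2023). One-way or two-way factor model for matrix sequences? *J. Econometrics* 235, 1981–2004.

Jiang, H., Li, Y. and Gao, Z. (2026). Split-and-conquer: distributed factor modeling for high-dimensional matrix-variate time series. arXiv:2601.11091.

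Kent, J. T. and Mardia, K. V. (2012). A geometric approach to projective shape and the cross ratio. *Biometrika* 99, 833–849.

Kent, J. T. and Tyler, D. E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. *J. Appl. Stat.* 15, 247–254.

Li, D., Yan, Y. and Yao, Q. (2025). Factor models of matrix-valued time series: nonstationarity and cointegration. arXiv:2508.11358.

Lieb, E. H. and Ruskai, M. B. (1973). Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.* 14, 1938–1941.

Liu, K., Lam, C. and Cen, Z. (2026). Multilevel main effects matrix factor model. arXiv:2610.18335.

Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.* 32, 605–620.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

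Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208, 231–248.

Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229, 201–217.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102, 315–323.

## Appendix A: Proof of Theorems

### A.1 Cited facts and lemmas

**Fact 1** (Kent and Tyler, 1988; Auderset, Mazza and Ruh, 2005). For a balanced family $\{\ell\}$ in $\mathbb R^n$, there is an invertible $G$ such that the vectors $u=G\ell/\|G\ell\|$ satisfy $\operatorname{ave}uu^\top=I/n$.

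**Fact 2** (Yu, Wang and Samworth, 2015). Let $M_0,M$ be symmetric. Suppose that the top (or bottom) $j$ eigenvalues of $M_0$ are separated from the others by $g>0$. Then the projectors onto the top (or bottom) $j$ eigenvectors of $M_0$ and $M$ differ by at most $2\sqrt{2j}\,\|M-M_0\|_2/g$ in Frobenius norm.

**Fact 3** (Rudelson and Vershynin, 2013). For $\xi$ as in Assumption 4,
$$\mathbb P(|\xi^\top M\xi-\operatorname{tr}M|>t)\le2\exp\{-c\min(t^2/\|M\|^2,\ t/\|M\|_2)\}.$$

For unit vectors $u_{ab}$, let $A_a$ be the spectral truncation of $\operatorname{ave}_bu_{ab}u_{ab}^\top$ to its top $r$ eigenvalues. Let $B_b$ be the truncation of $\operatorname{ave}_au_{ab}u_{ab}^\top$ to its top $k$. Let $P_a$ and $Q_b$ project onto their ranges.

**Lemma 1.** *We have $\|\Sigma\|^2\ge(1-9\varepsilon^2)/(kr)$. If $d=kr$ and $\Sigma=I/d$, then*
$$\operatorname{ave}\operatorname{dist}^2(A_aB_b,\ \mathbb R\,u_{ab}u_{ab}^\top)\le11\varepsilon^2,\qquad\operatorname{ave}\|[A_a,B_b]\|^2\le44\varepsilon^2 .$$

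*Proof.* Fix $(a,b)$ and drop the indices. Put
$$v=Pu,\quad w=Qu,\quad h=u^\top A^+u,\quad g=u^\top B^+u,\quad e=\|u-v\|^2+\|u-w\|^2 .$$
Then $\operatorname{ave}h\le r$, $\operatorname{ave}g\le k$ and $\operatorname{ave}e=\varepsilon^2$. Also
$$\langle v,w\rangle=1-e+\langle u-v,u-w\rangle\ge1-\tfrac32e,$$
so $\beta=\langle v,w\rangle^2$ lies in $[0,1]$ and is at least $1-3e$.

Let $\bar v=v/\sqrt h$ and $\bar w=w/\sqrt g$, with $0/0=0$, and put $\chi=\langle\bar v,\bar w\rangle$. Since $hg\chi^2=\beta$, the arithmetic–geometric mean inequality gives
$$h/r+g/k+kr\chi^2\ge3\beta^{1/3}\ge3\beta\ge3-9e .$$
Hence $kr\operatorname{ave}\chi^2\ge1-9\varepsilon^2$.

By Cauchy–Schwarz, $\bar v\bar v^\top\preceq A\preceq I$ and $\bar w\bar w^\top\preceq B\preceq I$. Write
$$AB=\chi\,\bar v\bar w^\top+(A-\bar v\bar v^\top)B+\bar v\bar v^\top(B-\bar w\bar w^\top).\tag{A1}$$
The last two terms have nonnegative traces. Call the sum of these traces $\theta$. Then
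$$\operatorname{ave}\chi^2+\operatorname{ave}\theta=\operatorname{tr}\big(\operatorname{ave}_aA_a\cdot\operatorname{ave}_bB_b\big)\le\|\Sigma\|^2,$$
which proves the first claim. If $\Sigma=I/(kr)$, it also gives $\operatorname{ave}\theta\le9\varepsilon^2/(kr)\le9\varepsilon^2/4$.

For $0\preceq M,N\preceq I$ we have $\|MN\|^2\le\operatorname{tr}(MN)$. Thus (A1) yields $\|AB-\chi\bar v\bar w^\top\|^2\le2\theta$. The vectors $\bar v,\bar w$ have length at most one, and their components orthogonal to $u$ have lengths at most $\|u-v\|$ and $\|u-w\|$. Hence $\operatorname{dist}^2(\chi\bar v\bar w^\top,\mathbb Ruu^\top)\le e$, and
$$\operatorname{dist}^2(AB,\mathbb Ruu^\top)\le4\theta+2e.$$
Averaging gives the second claim. The third follows from $[A,B]=AB-(AB)^\top$. ∎

**Lemma 2.** *Let $A,B$ be independent random positive semidefinite $kr\times kr$ matrices of trace one, with $\operatorname{rank}A\le r$ and $\operatorname{rank}B\le k$. Let $u$ be a random unit vector with positive connectivity. Suppose that almost surely $u\in\operatorname{col}A\cap\operatorname{col}B$ and $AB\in\mathbb Ruu^\top$. Then there is a nonrandom orthogonal $O$ such that, almost surely,*
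$$O^\top AO=\frac{xx^\top\otimes I_r}{r},\qquad O^\top BO=\frac{I_k\otimes zz^\top}{k},\qquad O^\top u=\pm\,x\otimes z,$$
*for unit vectors $x=x(A)$ and $z=z(B)$.*

*Proof.* Almost surely $AB$ is symmetric, so $A$ and $B$ commute. Then $\operatorname{col}(AB)=\operatorname{col}A\cap\operatorname{col}B$, and $AB$ is a nonzero multiple of $uu^\top$.

Let $\mathcal A,\mathcal B$ be the unital algebras generated by the supports of $A$ and $B$. They are closed under transposition. By independence and continuity, they commute with each other.

Fix a typical realization $(A_0,B_0,u_0)$. The range projectors $P\in\mathcal A$ of $A_0$ and $Q\in\mathcal B$ of $B_0$ satisfy $QP=u_0u_0^\top$. For $M\in\mathcal A$ and $N\in\mathcal B$, commutation gives $Mu_0\in\operatorname{col}Q$ and $Nu_0\in\operatorname{col}P$. Therefore
$$\langle Mu_0,Nu_0\rangle=\langle Mu_0,QPNu_0\rangle=\langle Mu_0,u_0\rangle\langle u_0,Nu_0\rangle .$$
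Applying this to $M_2^\top M_1$ and $N_1^\top N_2$ gives
$$\langle M_1N_1u_0,M_2N_2u_0\rangle=\langle M_1u_0,M_2u_0\rangle\langle N_1u_0,N_2u_0\rangle .$$
So $O:Mu_0\otimes Nu_0\mapsto MNu_0$ defines an isometry from $\mathcal Au_0\otimes\mathcal Bu_0$ into $\mathbb R^{kr}$.

The range of $O$ is invariant under both algebras. Its projector thus commutes with $uu^\top$ almost surely, and equals $I$ by connectivity. Since $\dim\mathcal Au_0\le k$ and $\dim\mathcal Bu_0\le r$, both bounds are equalities.

In these coordinates $A$ has the form $M\otimes I_r$. Its rank and trace force $M=xx^\top/r$. The same argument applies to $B$, and the product $AB$ identifies $u$. ∎

**Lemma 3.** *Let $\{x_a\}$ have connectivity at least $1/\kappa$, and let $G\in\mathbb R^{kr\times kr}$ have condition number $\lesssim1$. Let $P_a^*$ project onto $G(x_a\otimes\mathbb R^r)$. For any rank-$r$ projectors $\widehat P_a$, put $\omega_a=\|\widehat P_a-P_a^*\|$. Then Steps 3 and 4 of Algorithm 1 give*
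$$L(\widehat R,R)\lesssim\omega^2:=\operatorname{ave}_a\omega_a^2+\omega_{a_0}^2 .$$

*Proof.* Choose a unit vector $v^*\in\operatorname{col}P^*_{a_0}$ with $\|v-v^*\|\le2\omega_{a_0}$. Rescale $G$ so that $v^*=G(x_{a_0}\otimes z)$ with $\|z\|=1$. The singular values of $G$ are then $\asymp1$. Let $\mathcal Q^*$ be the form $\mathcal Q$ built from $v^*$ and the $P_a^*$. The two forms differ by at most $K\omega$ in operator norm.

Write $X'=G^{-1}XG=I\otimes N+X''$, where $X''=\sum_{i,j}X_{ij}\otimes e_ie_j^\top$ with traceless $X_{ij}$. The map $G$ changes distances to subspaces by bounded factors, so
$$\mathcal Q^*(X)\asymp\|X'(x_{a_0}\otimes z)\|^2+\sum_{i,j}\operatorname{ave}_a\|(I-x_ax_a^\top)X_{ij}x_a\|^2\asymp\|Nz\|^2+\|X''\|^2 .$$
The last step uses connectivity. Hence the kernel of $\mathcal Q^*$ is
$$\mathcal N=\{G(I\otimes N)G^{-1}:Nz=0\},$$
which has dimension $r(r-1)$, and the other eigenvalues of $\mathcal Q^*$ are $\gtrsim1$.

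By Fact 2, the projector onto $\operatorname{span}\{X_i\}$ is within $K\omega$ of the projector onto $\mathcal N$. The matrix $\sum_iX_i^\top X_i$ is a fixed linear function of the former projector. It is therefore within $K\omega$ of the matrix $J$ formed in the same way from an orthonormal basis of $\mathcal N$.

The matrix $J$ vanishes on $\mathcal U=G(\mathbb R^k\otimes z)$. By Cauchy–Schwarz, $w^\top Jw\ge\|Xw\|^2/\|X\|^2$ for every nonzero $X\in\mathcal N$. Taking $N=I-zz^\top$ gives $w^\top Jw\gtrsim\operatorname{dist}^2(w,\mathcal U)$. By Fact 2 again, $\mathcal U$ has an orthonormal basis $U$ with $\|\widehat U-U\|\lesssim\omega$.

Define $H$ by $Uy=G(Hy\otimes z)$. Its singular values are $\asymp1$, and
$$\|(I-P_a^*)Uy\|\asymp\|(I-x_ax_a^\top)Hy\|.$$
The vector $\hat x_a$ minimizes $\|(I-\widehat P_a)\widehat Uy\|$ over unit $y$. Comparison with the unit multiple of $H^{-1}x_a$ gives $\sin\angle(H\hat x_a,x_a)\lesssim\omega+\omega_a$. Squaring and averaging completes the proof. ∎

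For a random variable $V$, write $V=O_6(t)$ if $\mathbb EV^6\le Kt^6$.

**Lemma 4.** *Let $Z$ be an $n\times m$ matrix with $\operatorname{vec}Z=\Gamma'\xi$, where $\Gamma'$ is nonrandom and $\|\Gamma'\|_2\le1$. Put $N=ZZ^\top-\mathbb EZZ^\top$. For fixed unit vectors $v,w$,*
$$v^\top Nw=O_6(\sqrt m),\qquad\|N\|_2=O_6(\sqrt{nm}+n),\qquad\|Z\|_2=O_6(\sqrt n+\sqrt m).$$

*Proof.* We have $\|Z^\top v\|^2=\xi^\top M\xi$ with $0\preceq M\preceq I$ and $\operatorname{rank}M\le m$. By Fact 3,
$$\mathbb P(|v^\top Nv|>t)\le2e^{-c\min(t^2/m,\,t)}.$$
Polarization gives the first bound. A union bound over a $1/4$-net of the sphere, of size at most $9^n$, gives the second. The third follows from $\|Z\|_2^2\le m+\|N\|_2$. ∎

### A.2 Proof of Theorem 1

Apply Fact 1 to $\{\ell_{ab}\}$. The resulting unit vectors have $\Sigma=I/d$, positive connectivity and $\varepsilon=0$. Lemma 1 gives $1/d\ge1/(kr)$.

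Suppose $d=kr$. By Lemma 1, Lemma 2 applies to $(A_a,B_b,u_{ab})$ with $(a,b)$ uniform. So $\ell_{ab}=D_{ab}G^{-1}O(x_a\otimes z_b)$ with $D_{ab}\ne0$. Substitution in (2.1) gives (2.3), with the $F_t$ spanning $\mathbb R^{k\times r}$. Testing the connectivity of $\{u_{ab}\}$ on matrices $X\otimes I$ and $I\otimes X$ shows that $\{x_a\}$ and $\{z_b\}$ have positive connectivity.

For $b\in\mathcal I_i$, the $b$-th columns of the $S_t$ span $\operatorname{diag}(D_{\cdot b})\operatorname{col}R$. This space has dimension $k$, so it equals $\operatorname{col}R^{(i)}$. For $b,b'\in\mathcal I_i$, it follows that $\operatorname{diag}(D_{ab}/D_{ab'})_a\,R=RX$ for some $X$. Each $x_a$ is then an eigenvector of $X^\top$ with eigenvalue $D_{ab}/D_{ab'}$. Hence $X$ is scalar and the two columns of $D$ are proportional.

Rescaling the $z_b$ makes the columns of $D$ within each block equal. In the same way, rescaling the $x_a$ makes the rows within each block equal, and this preserves the equality of columns.

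Conversely, a block-constant $D$ gives (2.2) with $R^{(i)}=\operatorname{diag}(D_{\cdot b})R$ for $b\in\mathcal I_i$, and similarly for $C^{(j)}$. If $\{x_a\}$ and $\{z_b\}$ are balanced, normalize both by Fact 1. A subspace with projector $\Pi$ of rank $j$ then contains at most the fraction
$$\operatorname{ave}\|\Pi(x_a\otimes z_b)\|^2=j/(kr)$$
of the loadings. In case of equality, $\Pi$ commutes with every $x_ax_a^\top\otimes z_bz_b^\top$. By averaging, it commutes with every $x_ax_a^\top\otimes I$ and every $I\otimes z_bz_b^\top$. Connectivity makes $\Pi$ both of the form $I\otimes N$ and of the form $M\otimes I$. So $\Pi$ is scalar, and $j\in\{0,kr\}$. ∎

### A.3 Proof of Theorem 2

The construction uses polynomials without a linear term, which are the regular functions on a cuspidal cubic. Let $\mathcal V$ be the space of polynomials
$$f(\mu,\nu)=\sum c_{ij}\mu^i\nu^j,\qquad i\in\{0,2,3,\dots,k+1\},\quad j\in\{0,2,3,\dots,r+1\},$$
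such that $f(\mu,\mu)\equiv0$. The sums $i+j$ take the $k+r+2$ values $0,2,3,\dots,k+r+2$. Hence
$$\dim\mathcal V=(k+1)(r+1)-(k+r+2)=kr-1 .$$
Choose $p+q$ distinct nonzero numbers $\mu_a,\nu_b$, and elements $f_1,\dots,f_T$ spanning $\mathcal V$. Put $S_{t,ab}=f_t(\mu_a,\nu_b)$, so that $\ell_{ab}$ is evaluation at $(\mu_a,\nu_b)$.

*Balance.* No $\ell_{ab}$ vanishes, because $\mu^3-\nu^3\in\mathcal V$. A nonzero $f\in\mathcal V$ vanishes on at most a fraction $(k+1)/p+(r+1)/q\le1/(kr)$ of the grid. So every hyperplane contains at most this fraction of the $\ell_{ab}$. This gives both $d=kr-1$ and Assumption 1.

*Local models.* For fixed $\nu\ne0$, each $f(\cdot,\nu)$ lies in $\operatorname{span}\{1,\mu^2,\dots,\mu^{k+1}\}$ and vanishes at $\nu$. These conditions define a space of dimension $k$. The same argument applies to rows, so (2.2) holds.

Moreover, $\mathcal V$ contains $\mu^2-\nu^2$ and $\mu^i\nu^2(\mu-\nu)$ for $2\le i\le k$. The loading space of column $b$ therefore consists of the values at $\mu_1,\dots,\mu_p$ of the polynomials in
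$$(\mu-\nu_b)\,\mathcal G_b,\qquad\mathcal G_b=\operatorname{span}\{\mu+\nu_b,\ \mu^2,\dots,\mu^k\}.$$

*Inequivalence.* Suppose that an invertible diagonal matrix maps the space of column $b$ to that of column $b'$. Then there are $g_1,g_2\in\mathcal G_{b'}$ and nonzero numbers $t_a$ with
$$g_1(\mu_a)=t_a(\mu_a+\nu_b),\qquad g_2(\mu_a)=t_a\mu_a^k.$$
The polynomial $\mu^kg_1-(\mu+\nu_b)g_2$ has degree at most $2k$ and has $p>2k$ roots, so it is zero. As $\nu_b\ne0$, $\mu^k$ divides $g_2$. Hence $g_2=t\mu^k$ and $g_1=t(\mu+\nu_b)$ for some $t\ne0$. Now $g_1\in\mathcal G_{b'}$ forces $b=b'$.

Under (2.3), $D$ would have no zeros, and the loading space of column $b$ would be $\operatorname{diag}(D_{\cdot b})\operatorname{col}R$. Any two of these spaces would be diagonally related, which we have just excluded. ∎

### A.4 Proof of Theorem 3

Part (a) is in Lemma 1. For the lower bound in (b), the vectors $O(x_a\otimes z_b)$ span at most $r$ dimensions in each row and at most $k$ in each column. Each of the two terms of $\varepsilon^2$ is thus at most the average squared sine.

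For the upper bound, let
$$\delta^2=\min_O\Big\{\operatorname{ave}_a\operatorname{dist}^2(O^\top A_aO,\ \mathbb R^{k\times k}\otimes I)+\operatorname{ave}_b\operatorname{dist}^2(O^\top B_bO,\ I\otimes\mathbb R^{r\times r})\Big\}.$$
Rotate the array so that the minimum is attained at $O=I$. Write the orthogonal decompositions
$$A_a=A_a^0+\phi_a,\quad A_a^0=M_a\otimes I,\qquad B_b=B_b^0+\psi_b,\quad B_b^0=I\otimes N_b .$$
All these matrices are symmetric, $M_a,N_b\succeq0$, and $\delta^2=\operatorname{ave}\|\phi_a\|^2+\operatorname{ave}\|\psi_b\|^2$. Put $\gamma_0=\gamma/(kr)$.

*Step 1: a qualitative bound.* We claim that there is $\varepsilon_0(k,r,\gamma)>0$ such that $\varepsilon\le\varepsilon_0$ implies
$$\delta\le\tfrac12\sqrt{\gamma_0},\qquad\operatorname{ave}\|[M_a,X]\|^2\ge\gamma_0\|X\|^2,\qquad\operatorname{ave}\|[N_b,X']\|^2\ge\gamma_0\|X'\|^2\tag{A2}$$
for all traceless $X,X'$.

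Otherwise, take a sequence of arrays violating (A2), each rotated as above, with $\varepsilon\to0$. The laws of $(A_a,B_b,u_{ab})$ under uniform $(a,b)$ live on a fixed compact set. A subsequence converges weakly to the law of some $(A,B,u)$.

Independence of $A$ and $B$, the rank bounds and the connectivity bound pass to the limit. The traces equal one in the limit, and $AB\in\mathbb Ruu^\top$ by Lemma 1. For every $t>0$,
$$\operatorname{ave}u_{ab}^\top(A_a+tI)^{-1}u_{ab}\le r+\varepsilon^2/t .$$
Hence $\mathbb E\,u^\top(A+tI)^{-1}u\le r$. Letting $t\downarrow0$ shows that $u\in\operatorname{col}A$ almost surely, and likewise $u\in\operatorname{col}B$.

Lemma 2 now applies. Using its $O$ in the definition of $\delta$ shows that $\delta\to0$ along the subsequence. Since the minimum is attained at $I$, the limit satisfies $A=M\otimes I$ and $B=I\otimes N$. By rank and trace, $M=xx^\top/r$ and $N=zz^\top/k$, so $u=\pm x\otimes z$.

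Testing connectivity on $X\otimes I$ gives $\mathbb E\|(I-xx^\top)Xx\|^2\ge\gamma r\|X\|^2$. Since
$$\|[xx^\top,X]\|^2=\|(I-xx^\top)Xx\|^2+\|(I-xx^\top)X^\top x\|^2,$$
we get $\mathbb E\|[M,X]\|^2\ge(2\gamma/r)\|X\|^2$. The same holds for $N$ with $2\gamma/k$. The quadratic forms in (A2) converge to these limits, so (A2) holds eventually. This is a contradiction.

*Step 2: a linear bound.* Assume $\varepsilon\le\varepsilon_0$, since otherwise $K=\varepsilon_0^{-2}$ suffices. We use the optimality of the rotation in an argument of Bochner type.

The choice $O=I$ maximizes $\operatorname{ave}\|A_a^0\|^2+\operatorname{ave}\|B_b^0\|^2$. Differentiating along $O=e^{tX}$, for every skew-symmetric $X$, gives
$$Z:=\operatorname{ave}_a[A_a^0,\phi_a]=-\operatorname{ave}_b[B_b^0,\psi_b].$$
The maps $[A_a^0,\cdot\,]$ and $[B_b^0,\cdot\,]$ are self-adjoint and commute. Therefore
$$\operatorname{ave}\big\langle[A_a^0,\psi_b],[B_b^0,\phi_a]\big\rangle=\operatorname{ave}\big\langle[B_b^0,\psi_b],[A_a^0,\phi_a]\big\rangle=-\|Z\|^2\le0 .$$
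By orthogonality, $\psi_b=\sum_{i,j}X_{ij}\otimes e_ie_j^\top$ with traceless $X_{ij}$, and $\phi_a$ has the analogous form. With (A2), this gives
$$\operatorname{ave}\big\|[A_a^0,\psi_b]-[B_b^0,\phi_a]\big\|^2\ge\operatorname{ave}\|[A_a^0,\psi_b]\|^2+\operatorname{ave}\|[B_b^0,\phi_a]\|^2\ge\gamma_0\delta^2 .$$
The matrix on the left equals $[A_a,B_b]-[\phi_a,\psi_b]$, and
$$\operatorname{ave}\|[\phi_a,\psi_b]\|^2\le4\operatorname{ave}\|\phi_a\|^2\operatorname{ave}\|\psi_b\|^2\le\delta^4 .$$
By Lemma 1, $\sqrt{\gamma_0}\,\delta\le7\varepsilon+\delta^2$. The first inequality in (A2) now yields $\delta\le14\varepsilon/\sqrt{\gamma_0}$.

*Step 3: the vectors.* Let $x_a$ be a top unit eigenvector of $M_a$. Put $\Pi_a=x_ax_a^\top\otimes I$ and $t_a=1-\operatorname{tr}A_a\in[0,1]$, so that $\operatorname{ave}t_a\le\varepsilon^2$.

The matrix $\lambda_1(M_a)\Pi_a$ is a best rank-$r$ approximation of $A_a^0$, and $A_a$ has rank at most $r$. Hence $\|A_a-\lambda_1(M_a)\Pi_a\|\le2\|\phi_a\|$. Comparing traces gives $\|rA_a-\Pi_a\|\lesssim\|\phi_a\|+t_a$. Since $\operatorname{rank}P_a\le r$ and $(I-P_a)A_a=0$,
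$$\|(I-\Pi_a)P_a\|\le\|(I-P_a)\Pi_a\|\lesssim\|\phi_a\|+t_a .$$
Together with $\operatorname{ave}\|(I-P_a)u_{ab}\|^2\le\varepsilon^2$, this gives $\operatorname{ave}\|(I-\Pi_a)u_{ab}\|^2\lesssim\varepsilon^2$.

The same bound holds for $\Pi_b'=I\otimes z_bz_b^\top$, where $z_b$ is a top unit eigenvector of $N_b$. The proof is completed by
$$\sin^2\angle(u_{ab},x_a\otimes z_b)\le\|(I-\Pi_a)u_{ab}\|^2+\|(I-\Pi_b')u_{ab}\|^2 .\qquad∎$$

### A.5 Proof of Theorem 4

Write (2.4) as $\mathcal Y_a=\Theta_a+\mathcal E_a$. Let $\Theta,\mathcal E\in\mathbb R^{T\times pq}$ be the horizontal concatenations over $a$. Let $W$ be a fixed orthonormal basis of $\operatorname{col}\mathcal F$, and put
$$\Delta=(I-WW^\top)\widehat W,\qquad\zeta=\sqrt{T/(pq\tau)}+\eta/\tau .$$
Note that $\zeta\le2$ and $\zeta^4\lesssim\varrho$.

*The pooled step.* Testing connectivity on $X=wv^\top$, with $v,w$ orthonormal, gives $\operatorname{ave}_ax_ax_a^\top\succeq I/\kappa$. So
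$$\Theta\Theta^\top=\mathcal F\Big(\sum_ax_ax_a^\top\otimes C_a^\top C_a\Big)\mathcal F^\top$$
has range $\operatorname{col}W$, and its nonzero eigenvalues are $\asymp pq\tau$.

Apply Lemma 4 to $\mathcal EV$, where $V$ is an orthonormal basis of the row space of $\Theta$, and also to $\mathcal E$. This gives
$$\|\Theta\mathcal E^\top\|_2=O_6\big(\sqrt{pq\tau T}\big),\qquad\Big\|\mathcal E\mathcal E^\top-q\sum_a\sigma_a^2I\Big\|_2=O_6\big(\sqrt{pqT}+T+pq\eta\big).$$
Multiples of $I$ do not change eigenvectors, so Fact 2 gives $\|\Delta\|=O_6(\zeta)$. The event $\|\Delta\|>1/2$ has probability $\lesssim\zeta^4$. Since $L\le1$, we may work on its complement. There $G=\widehat W^\top\mathcal F/\sqrt\tau$ has singular values $\asymp1$.

*The local step.* The matrix $\widehat W^\top\Theta_a\Theta_a^\top\widehat W$ has range $G(x_a\otimes\mathbb R^r)$ and nonzero eigenvalues $\asymp q\tau$. Let $V_a$ be an orthonormal basis of $\operatorname{col}C_a$, and put $N_a=\mathcal E_a\mathcal E_a^\top-\mathbb E\mathcal E_a\mathcal E_a^\top$. By Fact 2, the errors in Lemma 3 satisfy
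$$\omega_a^2\lesssim\frac{\|\widehat W^\top\mathcal E_aV_a\|^2}{q\tau}+\frac{\|\widehat W^\top N_a\widehat W\|_2^2}{q^2\tau^2}+\frac{\eta^2}{\tau^2}.\tag{A3}$$

For the first term, we treat all rows together. Let $Z=(\mathcal E_1V_1,\dots,\mathcal E_pV_p)\in\mathbb R^{T\times pr}$. Then
$$\sum_a\|\widehat W^\top\mathcal E_aV_a\|^2\le2\|W^\top Z\|^2+2\|\Delta\|^2\|Z\|_2^2 .$$
The entries of $W^\top Z$ have variance at most one. By Lemma 4 and Hölder's inequality, the expectation is $\lesssim p+\zeta^2(T+p)$. Dividing by $pq\tau$ gives a bound of order $1/(q\tau)+\zeta^4$.

For the second term,
$$\|\widehat W^\top N_a\widehat W\|_2\le\|W^\top N_aW\|+2\|\Delta\|\,\|N_aW\|+\|\Delta\|^2\|N_a\|_2 .$$
By Lemma 4, applied entrywise to the first two, the three norms involving $N_a$ are $O_6(\sqrt q)$, $O_6(\sqrt{qT})$ and $O_6(\sqrt{qT}+T)$. Using Hölder's inequality and $\tau\ge T$, the expectation of the second term of (A3) is
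$$\lesssim\frac{q+\zeta^2qT+\zeta^4(qT+T^2)}{q^2\tau^2}\lesssim\frac1{q\tau}+\zeta^4 .$$

The average over $a$ of the right side of (A3) thus has expectation $\lesssim\varrho$. The same holds at $a=a_0$, which is uniform and independent of the data. Lemma 3 completes the proof. ∎

### A.6 Proof of Theorem 5

Let $m=\lfloor p/2\rfloor$ and $\theta\in(0,1]$. For $\iota\in\{0,1\}^m$, define $R^\iota$ by
$$x_a=e_1\cos(\iota_a\theta)+e_2\sin(\iota_a\theta),\qquad a\le m .$$
The remaining rows, called anchors, cycle through $e_1,\dots,e_k,k^{-1/2}\mathbf 1$. For $p\ge n_0$, the anchors alone make the connectivity at least $c$. Let the $z_b$ cycle through $e_1,\dots,e_r$.

*Separation.* Let $\operatorname{Ham}$ denote Hamming distance. We claim that for every $\widehat R$,
$$p^{-1}\operatorname{Ham}(\iota,\iota')\sin^2\theta\lesssim L(\widehat R,R^\iota)+L(\widehat R,R^{\iota'}).\tag{A4}$$
Denote the rows of the two matrices by $x_a$ and $x_a'$. For invertible $H,H'$, put
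$$t_a=\sin\angle(H\hat x_a,x_a),\qquad t_a'=\sin\angle(H'\hat x_a,x_a'),\qquad l=\operatorname{ave}(t_a^2+t_a'^2).$$
Let $B=H'H^{-1}/\|H'H^{-1}\|_2$. Splitting $x_a$ into its projection on $H\hat x_a$ and a remainder gives
$$\|(I-x_a'x_a'^\top)Bx_a\|\le t_a+t_a' .$$
Write $B=\beta I+B_0$ with $B_0$ traceless. The anchors give $\|B_0\|^2\le Kl$. If $Kl\le1/4$, then $|\beta|\ge1/2$, and so
$$\sin\angle(x_a,x_a')\le2(t_a+t_a'+\|B_0\|).$$
The left side of (A4) is then $\lesssim l$. This is trivially true if $Kl>1/4$. Taking the infimum over $H,H'$ proves (A4).

If $\hat\iota$ minimizes $L(\widehat R,R^\iota)$ over $\iota$, then (A4) gives
$$L(\widehat R,R^\iota)\gtrsim p^{-1}\operatorname{Ham}(\hat\iota,\iota)\sin^2\theta.$$
Let $\mathbb P_\iota$ be a mixture of admissible laws with row loadings $R^\iota$. Suppose that the total variation distance is at most $1/2$, either between all neighboring $\iota$ or between $\iota=\mathbf 0$ and $\iota=\mathbf 1$. Assouad's lemma or Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) then gives $\max_\iota\mathbb E_\iota\operatorname{Ham}(\hat\iota,\iota)\ge m/4$. The minimax risk is thus $\gtrsim\sin^2\theta$. We give one construction for each term of $\varrho$.

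*The first term.* Take $D_{ab}=1$, independent standard normal noise, and $\mathcal F=\sqrt\tau\,W$ with $W^\top W=I$. The Kullback–Leibler divergence between neighbors is at most $q\tau\theta^2/2$. By Pinsker's inequality, we may take $\theta=(q\tau)^{-1/2}$.

*The second term.* Take $D_{ab}=1$ and $\theta=T/(4pq\tau)$. Let $\Lambda_\iota$ be the $pq\times kr$ matrix with rows $(x_a\otimes z_b)^\top$. Then $\|\Lambda_\iota\Lambda_\iota^\top-\Lambda_{\mathbf 0}\Lambda_{\mathbf 0}^\top\|_2\le2pq\theta$. Let the vectorized $E_t$ be independent centered Gaussians with covariance
$$\tfrac12I+\tfrac\tau T\big(\Lambda_{\mathbf 0}\Lambda_{\mathbf 0}^\top-\Lambda_\iota\Lambda_\iota^\top\big).$$
This matrix has its spectrum in $[0,1]$, so Assumption 4 holds with $\eta=0$.

If $\mathcal F$ has independent $N(0,\tau/T)$ entries, the law of the data does not depend on $\iota$. The matrix $\mathcal F^\top\mathcal F/\tau$ is almost surely nonsingular for each $T\ge kr$, and it tends to $I$ as $T\to\infty$. For large $\kappa_0$, Assumption 3 therefore holds with probability at least $3/4$, uniformly in $T$. Conditioning on this event moves each law by at most $1/4$ in total variation. So $\mathbb P_{\mathbf 0}$ and $\mathbb P_{\mathbf 1}$ are within $1/2$.

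*The third term.* Let $\eta>0$, $\sin\theta=\eta/(2\tau)$ and $\mathcal F=\sqrt\tau\,W$. Put $w_{ab}^\iota=W(x_a\otimes z_b)$. Let the $pq$ noise series be independent centered Gaussian vectors in $\mathbb R^T$ with covariances
$$\tfrac12I+\tau\big(w_{ab}^{\mathbf 0}w_{ab}^{\mathbf 0\top}-w_{ab}^\iota w_{ab}^{\iota\top}\big).$$
The second summand has operator norm at most $\eta/2$, so Assumption 4 holds.

If the $D_{ab}$ are independent standard normal, the observed series are independent with laws $N(0,\tfrac12I+\tau w_{ab}^{\mathbf 0}w_{ab}^{\mathbf 0\top})$, whatever $\iota$ is. Condition each row of $D$ on the event that $C_a$ satisfies Assumption 2. For large $\kappa_0$, this event has probability at least $3/4$.

The rows of the data remain independent, and the law of each moves by at most $1/4$. Neighboring $\iota$ affect only one row, so their laws are within $1/2$.

The largest of the three bounds is at least $c\varrho$. ∎

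### A.7 Proof of Theorem 6

By Assumption 5 and the continuous mapping theorem, $T^{-2}\mathcal F^\top\mathcal F$ converges in law to $\int_0^1B(u)B(u)^\top du$, where $B$ is a nondegenerate Brownian motion. This limit is almost surely positive definite.

Given $\pi>0$, we can therefore enlarge $\kappa$ so that Assumption 3 holds with $\tau=T^2$, with probability at least $1-\pi$, for all large $T$. Conditionally on such a factor path, Theorem 4 bounds the expected loss by
$$K\Big(\frac1{qT^2}+\frac1{p^2q^2T^2}+\frac{\eta^2}{T^4}\Big).$$
The second term is at most the first, and Markov's inequality gives the result. ∎
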